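# Sharp Inverse Theorems for Convolutional Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolutional persistence transform of Solomon and Bendich records the persistence diagrams of an image convolved with every filter of a fixed shape. On the full cubical complex of a $d$-dimensional greyscale image, their generic injectivity theorem needs the product of the strides to be at least $2^{d+1}-1$, which excludes unit stride. We show that the transform is generically injective if and only if neighboring filter windows overlap in every direction. In that case the Euler characteristic curves for filters with at most $d+1$ nonzero entries already distinguish a generic image from every other image. The number $d+1$ is optimal: on the full complex of a large enough image, no closed family of unit filters of dimension less than $d$ suffices. We also show that one number per filter, the total persistence, determines a generic image up to an unavoidable additive term. The proofs replace Euclidean embeddings with a parity argument of Borsuk–Ulam type.

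## 1 Overview

The persistence diagram of an image forgets most pixel values and all pixel locations. Solomon and Bendich (2022) proposed convolving the image with many filters and keeping a diagram for each. They called the result the *convolutional persistence transform* (CPT), and called its analogue for Euler characteristic curves the CECT.

Their main theorem on images (Theorem 10 of their paper) states that both transforms are generically injective if
$$\kappa:=k_1\cdots k_d\ \ge\ 2^{m+1}-1 .$$
Here $k$ is the stride and $m$ is the dimension of the cubical skeleton used. The hypothesis ensures that the patches of the image embed the complex in Euclidean space, where the inverse theory of the persistent homology transform applies. Three questions remain.

- (Stride) For planar images with $m=2$ the hypothesis is $\kappa\ge7$, whereas their experiments use $\kappa=1$. For which strides is the transform generically injective?
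- (Vectorization) They find, with some surprise, that keeping only the total persistence of each diagram works well. How much does this discard?
- (Filters) The theorem uses a whole sphere of filters, and they ask for bounds on how many are needed.

We answer all three questions in the setting of their theorem.

### 1.1 Results

Let $B$ be the filter window and $n$ the number of channels. Theorem 2 replaces the stride hypothesis by the much weaker condition
$$n|B|\ \ge\ \min(d+1,\,2m),$$
and under it finds *all* images with the same transform as a given generic image. It follows that generic injectivity holds exactly when the stride is smaller than the window in every direction (Corollary 1). This covers $2\times2$ and $3\times3$ filters at unit stride. It also shows that the original statement needs a correction when the windows do not overlap.

Theorem 3 shows that the total persistences of the convolutions determine a generic image up to adding a stride-periodic image, which at unit stride is a constant. Almost surely, finitely many random filters suffice for a given generic image. For almost every image, a number of suitably chosen filters linear in the number of pixels suffices (Corollary 2).

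Theorem 4 gives the matching lower bound for $m=d$. The least dimension of a closed family of unit filters whose diagrams are generically injective is exactly $d$. In particular, no finite family fixed in advance is enough.

### 1.2 Organization

Section 2 recalls the facts we need about lower-star filtrations. Section 3 defines the transforms and reviews prior work. Section 4 contains the theorems and their proofs, and Section 5 lists open problems.

## 2 Background

### 2.1 Image Cubical Complexes

Let $R=\prod_{i=1}^d\{0,\dots,r_i-1\}$, with all $r_i\ge2$. For $1\le m\le d$, let $K=K_R^m$ be the complex of unit cubes of dimension at most $m$ with vertices in $R$. Its edges form the *grid graph*.

A function $u:R\to\mathbb R$ defines the lower-star filtration, in which $K_t$ consists of the cubes on whose vertices $u\le t$. We write $\operatorname{Diag}(u)$ for its persistence diagrams in all degrees, over any fixed field, with bars of length zero discarded. The *Euler curve* of $u$ is $t\mapsto\chi(K_t)$. It is determined by $\operatorname{Diag}(u)$.

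### 2.2 Indices and Ties

If $u$ is injective, the jump of its Euler curve at $u(v)$ is the index (cf. Banchoff, 1967)
$$\operatorname{ind}_u(v)=\sum_{\sigma:\ v\text{ is the highest vertex of }\sigma}(-1)^{\dim\sigma}.$$

**Definition 1.** The function $u$ has a *tie at $v,w$* if $\{v,w\}$ is the only pair of distinct vertices on which $u$ takes equal values. In that case, let $\operatorname{cr}(u)$ be the number of cubes of $K$ that contain $v$ and $w$ and have all their other vertices lower. The tie is *odd* if $\operatorname{cr}(u)$ is odd.

Let $u^+$ and $u^-$ be small perturbations of such a $u$, placing $v$ above and below $w$ respectively. The cubes whose highest vertex changes are those counted by $\operatorname{cr}(u)$, so
$$\operatorname{ind}_{u^+}(v)-\operatorname{ind}_{u^-}(v)\equiv\operatorname{cr}(u)\pmod 2. \tag{1}$$

### 2.3 Total Persistence

Suppose $m=d$, so that $K$ is contractible and there is exactly one infinite bar. The *total persistence* $\operatorname{TP}(u)$ is the sum of the lengths of the finite bars in all degrees.

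For a nonempty complex, let $\bar\beta$ be the sum of its Betti numbers minus one, and put $\bar\beta(\emptyset)=0$. Then $\operatorname{TP}(u)=\int\bar\beta(K_t)\,dt$. For injective $u$, summation by parts gives
$$\operatorname{TP}(u)=\sum_v\varepsilon_u(v)\,u(v),\qquad \varepsilon_u(v)=\bar\beta(K_{<u(v)})-\bar\beta(K_{u(v)}). \tag{2}$$
The following properties are immediate.

- The integer $\varepsilon_u(v)$ depends only on $v$ and the set of vertices below it.
- We have $\sum_v\varepsilon_u(v)=0$.
- If $v$ is not the lowest vertex, then $\varepsilon_u(v)\equiv\operatorname{ind}_u(v)\pmod2$.

Formula (2) also holds for non-injective $u$, using the coefficients of any total order compatible with $u$. Thus $\operatorname{TP}$ is continuous, piecewise linear and positively homogeneous.

## 3 Convolutional Persistence

### 3.1 The Transforms

Fix a window $B=\prod_i\{0,\dots,b_i-1\}$ and a stride $k$ with $1\le k_i\le b_i$. Write $\odot$ for the componentwise product. Let $P$ be the union of the windows $B+k\odot v$ for $v\in R$. An *image* is a function $f:P\to\mathbb R^n$.

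These conventions lose nothing. Pixels lying in no window are invisible and can be deleted, and a direction with $r_i=1$ can be absorbed into the channels.

Let $\mathcal A=B\times\{1,\dots,n\}$ and $D=|\mathcal A|=n|B|$. For $\alpha=(a,c)\in\mathcal A$, define $f_\alpha:R\to\mathbb R$ by $f_\alpha(v)=f(a+k\odot v)_c$. A *filter* is a vector $g\in\mathbb R^{\mathcal A}$, and
$$f*g=\sum_\alpha g_\alpha f_\alpha=\langle g,\iota_f\rangle,\qquad \iota_f=(f_\alpha)_{\alpha\in\mathcal A}:R\to\mathbb R^{\mathcal A}.$$
The patch map $\iota_f$ determines $f$. A filter is *$j$-sparse* if it has at most $j$ nonzero entries. For $J\subseteq\mathcal A$, we identify $\mathbb R^J$ with the filters supported in $J$.

**Definition 2** (Solomon and Bendich, 2022). $\operatorname{CPT}(f)$ sends each unit filter $g$ to $\operatorname{Diag}(f*g)$, and $\operatorname{CECT}(f)$ sends it to the Euler curve of $f*g$.

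Positive rescaling of $g$ only rescales the output, so we normalize filters only when convenient. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure.

**Definition 3.** Let $I=\{i:k_i=b_i\}$. We say that *the windows overlap* if $I=\emptyset$. Split the coordinates as $R=R_I\times R_{I^c}$, and let $\Gamma$ be the automorphism group of the grid graph on $R_I$, acting trivially on $R_{I^c}$. Thus $\Gamma$ is trivial exactly when the windows overlap.

The set $P$ is a disjoint union of slabs indexed by $R_I$, and these slabs are translates of one another. Permuting them according to $\gamma\in\Gamma$ turns $f$ into an image $f^\gamma$ with $\iota_{f^\gamma}=\iota_f\circ\gamma$. Since $\gamma$ is an automorphism of $K$,
$$\operatorname{CPT}(f^\gamma)=\operatorname{CPT}(f). \tag{3}$$

We will repeatedly use the *exponential images* $E_{\theta,\lambda}(p)=\lambda^p\theta$, where $\theta\in\mathbb R^n$, $\lambda\in\mathbb R^d$ and $\lambda^p=\prod_i\lambda_i^{p_i}$. With $\xi_\lambda(v)=\lambda^{k\odot v}$, they satisfy
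$$E_{\theta,\lambda}*g=\hat g(\theta,\lambda)\,\xi_\lambda,\qquad \hat g(\theta,\lambda)=\sum_{(a,c)\in\mathcal A}g_{(a,c)}\theta_c\lambda^a . \tag{4}$$
The polynomial $\hat g$ is nonzero whenever $g\neq0$.

### 3.2 Prior Work

The persistent homology transform was introduced by Turner, Mukherjee and Boyer (2014). Its injectivity on embedded shapes in all dimensions is due to Ghrist, Levanger and Mai (2018) and to Curry, Mukherjee and Turner (2022). The latter locate vertices from the jumps of Euler curves by counting hyperplanes, an idea we reuse. Fasy, Millman and Schenfisch (2024) bound from below the number of directions needed for a given simplicial complex.

The injective image transforms of Jiang, Kurtek and Needham (2020) and of Kirveslahti and Mukherjee (2021) filter by pixel position, which a convolution does not see. For the CPT itself, we know of no inverse theorem beyond that of Solomon and Bendich.

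The closest recent work is by Pineda Montoya et al. (2026), who decide when a signal is determined by its diagrams along a generically weighted heat flow. They also study linear maps relating indistinguishable signals, and they use monotone images to produce examples, as we do in Theorem 4.

Our parity lemma ends with the standard homological proof of the Borsuk–Ulam theorem (Walker, 1983; Hatcher, 2002, §2.B). It is in the spirit of the versions for maps with multiplicity (von Haeseler and Skordev, 1992). Reassembling an image from overlapping patches is the shotgun assembly problem of Mossel and Ross (2019). Recovering a generic vector that has been transformed by one of finitely many linear maps is the theme of homomorphic sensing (Tsakiris and Peng, 2019).

## 4 Theoretical Results

Throughout, we put
$$s=\min(d+1,\,2m)\ge2 .$$

### 4.1 General Position

**Definition 4.** A map $y:R\to\mathbb R^j$ is *nondegenerate* if:

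- any $j+1$ or fewer distinct vertices have affinely independent images;
- when $j\ge2$, the vectors $y(v)-y(w)$ for distinct two-element sets $\{v,w\}$ are pairwise non-parallel.

An image $f$ is *nondegenerate* if its $n|P|$ entries are distinct and $(f_\alpha)_{\alpha\in J}$ is nondegenerate for every nonempty $J\subseteq\mathcal A$.

Overlapping patches share entries, so it must be checked that these conditions can hold.

**Lemma 1.** *For every window and stride, a generic image is nondegenerate.*

*Proof.* Take distinct vertices $v_0,\dots,v_j$ and distinct $\alpha_l=(a_l,c_l)$ for $1\le l\le j$. For $f=\sum_{t=1}^jE_{\theta^{(t)},\lambda^{(t)}}$, equation (4) gives
$$\big[f_{\alpha_l}(v_i)-f_{\alpha_l}(v_0)\big]_{i,l}=\big[\xi_{\lambda^{(t)}}(v_i)-\xi_{\lambda^{(t)}}(v_0)\big]_{i,t}\ \big[\theta^{(t)}_{c_l}(\lambda^{(t)})^{a_l}\big]_{t,l}.$$
Each factor evaluates $j$ linearly independent polynomials at $j$ free points, so its determinant is a nonzero polynomial in the parameters. Hence the determinant on the left is a nonzero polynomial in $f$. This gives affine independence.

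Next take $\alpha\ne\beta$ and $\{v,w\}\neq\{v',w'\}$. Regard $X_\alpha=f_\alpha(v)-f_\alpha(w)$ and $Y_\alpha=f_\alpha(v')-f_\alpha(w')$ as linear forms in $f$. If $X_\alpha Y_\beta=X_\beta Y_\alpha$ identically, unique factorization makes $X_\alpha$ proportional to $Y_\alpha$ or to $X_\beta$. The first case gives $\{v,w\}=\{v',w'\}$. The second gives $\alpha=\beta$, since a pair of pixels is not invariant under a nonzero translation. Both are excluded.

Distinctness of the entries is clearly generic, and there are finitely many conditions in all. ∎

### 4.2 A Parity Lemma

A cube can have many more than $s+1$ vertices, so a map of the grid to $\mathbb R^s$ may be far from an embedding. Contributions of different cubes to the Euler curve can then cancel. The next lemma will show that they cannot cancel for every filter.

**Lemma 2.** *Let $\ell\ge0$, let $W$ be a finite set, and let $\mathcal F$ be a family of nonempty subsets of $W$. Suppose we are given:*

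- *linear forms $h_w$ on $\mathbb R^{\ell+1}$, for $w\in W$, any $\ell+1$ or fewer of which are linearly independent;*
- *a map $q:W\to\mathbb R^\ell$ such that $\operatorname{conv}q(N)\cap\operatorname{conv}q(N')=\emptyset$ for all disjoint $N,N'\in\mathcal F$.*

*Put $L(g)=\{w:h_w(g)<0\}$, and call $g$ regular if no $h_w$ vanishes at $g$. Then for some regular $g$, the number of $N\in\mathcal F$ with $N\subseteq L(g)$ is even.*

*Proof.* Suppose this number is odd for every regular $g$. We build an antipode-preserving chain map from $\mathbb S^\ell$ to $X=\mathbb R^\ell\setminus\{0\}$, and show that none exists. All chains have coefficients in $\mathbb F_2$, and $N,N'$ range over $\mathcal F$.

*Step 1: local counts.* For $p\in\mathbb S^\ell$, let $Z(p)=\{w:h_w(p)=0\}$. Let $U_p\subseteq\mathbb S^\ell$ be the open neighborhood of $p$ defined by all the strict inequalities that hold at $p$ among the numbers $0$ and $h_w$, $w\in W$. Then $U_{-p}=-U_p$.

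For $A\subseteq Z(p)$, put
$$\nu_p(A)=\#\{N: N\subseteq L(p)\cup Z(p),\ N\cap Z(p)=A\}.$$
The forms indexed by $Z(p)$ have a common nonzero zero. There are therefore at most $\ell$ of them, and they are independent. So every $A'\subseteq Z(p)$ satisfies $L(g)=L(p)\cup A'$ for some regular $g\in U_p$. By assumption, $\sum_{A\subseteq A'}\nu_p(A)$ is then odd for every $A'$. Induction on $|A|$ gives
$$\nu_p(\emptyset)\text{ is odd},\qquad \nu_p(A)\text{ is even for }A\ne\emptyset. \tag{5}$$

*Step 2: labels.* Fix an order on $W$. For nonempty $A\subseteq W$, let $\operatorname{top}_A(x)$ be the first $w\in A$ that maximizes $h_w(x)$. For a tuple $\mathbf x=(x_0,\dots,x_j)$, define $\operatorname{top}_A(\mathbf x)\in W^{j+1}$ entrywise. If $\mathbf x$ lies in $U_p$, set
$$\mu(\mathbf x)=\sum_{N\subseteq L(p)}[\operatorname{top}_N(\mathbf x)],$$
an element of the $\mathbb F_2$-vector space with basis $W^{j+1}$.

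We claim that $\mu(\mathbf x)$ does not depend on $p$. Let $g\in U_p$ be regular, so that $L(g)=L(p)\cup A'$ with $A'\subseteq Z(p)$. On $U_p$, every form indexed by $Z(p)$ exceeds every form indexed by $L(p)$. So for nonempty $A\subseteq A'$, all the sets $N$ counted by $\nu_p(A)$ have $\operatorname{top}_N(\mathbf x)=\operatorname{top}_A(\mathbf x)$. By (5) their contributions cancel, and therefore
$$\sum_{N\subseteq L(g)}[\operatorname{top}_N(\mathbf x)]=\sum_{N\subseteq L(p)}[\operatorname{top}_N(\mathbf x)].$$
If $\mathbf x$ lies in both $U_p$ and $U_{p'}$, we can choose a regular $g$ in the nonempty open set $U_p\cap U_{p'}$. This proves the claim.

*Step 3: the chain map.* Call a singular simplex of $\mathbb S^\ell$ *small* if it lies in some $U_p$. Let $\phi$ send such a simplex, with vertices $\mathbf x=(x_0,\dots,x_j)$, to the sum of affine singular simplices
$$\sum_{N\subseteq L(p)}\ \sum_{N'\subseteq L(-p)}\Big[\,q(\operatorname{top}_N(x_i))-q(\operatorname{top}_{N'}(-x_i))\,\Big]_{i=0}^{j}.$$
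This is a bilinear function of $\mu(\mathbf x)$ and $\mu(-\mathbf x)$, so it does not depend on $p$.

Each term lies in the convex set $\operatorname{conv}q(N)-\operatorname{conv}q(N')$. That set misses $0$ because $N$ and $N'$ are disjoint, so $\phi$ takes values in the singular chains of $X$.

The faces of a simplex can be treated with the same $p$, so $\phi\partial=\partial\phi$. Writing $\rho$ for the antipodal map, exchanging $N$ and $N'$ gives $\phi\rho=\rho\phi$. By (5), $\phi$ sends a point to a sum of an odd number of points.

*Step 4: the contradiction.* The reduced homology of $\mathbb S^\ell$ vanishes below degree $\ell$, and $(1+\rho)^2=0$. So there are chains $\zeta_0,\dots,\zeta_\ell$ in $\mathbb S^\ell$, with $\zeta_0$ a point and $\partial\zeta_j=(1+\rho)\zeta_{j-1}$. Barycentric subdivision commutes with $\partial$ and $\rho$, so we may take all their simplices small. The chains $\phi\zeta_j$ then satisfy the same relations in $X$.

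Consider the transfer sequence of the double cover $X\to X/\rho$:
$$0\to C_*(X/\rho)\xrightarrow{\ \mathrm{tr}\ }C_*(X)\xrightarrow{\ \mathrm{pr}\ }C_*(X/\rho)\to0,\qquad \mathrm{tr}\circ\mathrm{pr}=1+\rho .$$
Each $\mathrm{pr}\,\phi\zeta_j$ is a cycle, and the connecting homomorphism sends its class to that of $\mathrm{pr}\,\phi\zeta_{j-1}$.

The space $X/\rho$ is homotopy equivalent to $\mathbb{RP}^{\ell-1}$, or is empty if $\ell=0$. Hence the class in degree $\ell$ vanishes, and so does the class in degree $0$. But a sum of an odd number of points is not a boundary. ∎

### 4.3 Inverse Theory for Euler Curves

We first show that the edges of the grid can be recognized from odd ties.

**Lemma 3.** *Let $y:R\to\mathbb R^s$ be nondegenerate, and let $v\neq w$ be vertices. Consider the functions $u=\langle g,y\rangle$ for $g\in\mathbb R^s$.*

*(a) The vertices $v,w$ are adjacent if and only if, for every third vertex $z$, some $u$ has an odd tie at $v,w$ with $u(z)>u(v)$.*

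*(b) If $v,w$ are adjacent and no cube contains $v,w,z$, then some $u$ has an odd tie at $v,w$ with $u(z)<u(v)$.*

*Proof.* Suppose $v,w$ are not adjacent, so that $|R|\ge3$. If no cube contains both, then no tie at $v,w$ is odd. Otherwise the smallest cube containing both has a third vertex $z$, which lies in every cube containing both. Then $\operatorname{cr}(u)=0$ whenever $u(z)>u(v)$. This proves the "if" part of (a).

Now suppose, after exchanging $v$ and $w$ if necessary, that $w=v+e_i$. Fix a third vertex $z$. We apply Lemma 2 with $\ell=s-2$ and $W=R\setminus\{v,w\}$.

*The forms.* On the hyperplane $H=(y(v)-y(w))^\perp\cong\mathbb R^{\ell+1}$, put $h_x(g)=\langle g,y(x)-y(v)\rangle$. Any $s-1$ or fewer of these forms are independent on $H$, because any $s+1$ or fewer points of $y(R)$ are affinely independent.

*The family.* Let $\Sigma$ be the set of cubes of $K$ that contain $v$ and $w$ but not $z$. It includes the edge $vw$. For $\sigma\in\Sigma$, let $N_\sigma$ be the set of vertices of $\sigma$ other than $v,w$. Put
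$$\mathcal F=\{N_\sigma:\sigma\in\Sigma,\ \sigma\ne vw\}\ \cup\ \{N_\sigma\cup\{z\}:\sigma\in\Sigma\}.$$

*The map $q$.* A cube $\sigma\in\Sigma$ is spanned at $v$ by $e_i$ and a set $\Delta_\sigma$ of at most $m-1$ directions $\pm e_j$ with $j\ne i$, no two of them opposite. Attach a vector $\eta_\delta\in\mathbb R^\ell$ to each of the $2(d-1)$ directions $\delta$, as follows.

- If $\ell=d-1$, let $\eta_\delta$ be $\delta$ with its $i$th coordinate deleted.
- Otherwise $\ell=2m-2$. Choose the $\eta_\delta$ so that any $2m-2$ of them are independent.

In either case, suppose $\Delta_\sigma\cap\Delta_{\sigma'}=\emptyset$. Then a nonnegative combination of the $\eta_\delta$ over $\Delta_\sigma$ equals one over $\Delta_{\sigma'}$ only if all the coefficients vanish.

Each $x\in N_\sigma$ is obtained from $v$ or $w$ by adding the members of a nonempty subset of $\Delta_\sigma$, and this subset depends only on $x$. Let $q(x)$ be the sum of the corresponding $\eta_\delta$. Put $q=0$ at all other elements of $W$, including $z$.

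Two disjoint members of $\mathcal F$ come from cubes with $\Delta_\sigma\cap\Delta_{\sigma'}=\emptyset$, since a common direction $\delta$ would give a common vertex $v+\delta$. At least one of the two members omits $z$. Every point in the convex hull of its image is a nonnegative combination with coefficient sum at least $1$. So the two convex hulls are disjoint, and Lemma 2 applies.

*The count.* For regular $g\in H$, let $t$ be the number of $\sigma\in\Sigma$ with $N_\sigma\subseteq L(g)$. The number of members of $\mathcal F$ contained in $L(g)$ is
$$2t-1\ \text{ if } h_z(g)<0,\qquad t-1\ \text{ if } h_z(g)>0 .$$
Lemma 2 therefore gives a regular $g$ with $h_z(g)>0$ and $t$ odd.

No other difference vector of $y$ is parallel to $y(v)-y(w)$, so a small perturbation within $H$ removes all coincidences of $u$ except $u(v)=u(w)$. Cubes containing $z$ do not contribute to $\operatorname{cr}(u)$, as $z$ is higher than $v$. Thus $\operatorname{cr}(u)=t$, which proves (a).

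For (b), repeat the argument with $h_z$ replaced by $-h_z$. This time $\operatorname{cr}(u)=t$ because no cube containing $v,w$ contains $z$. ∎

This gives an inverse theorem for grids that needs no embedding, and no hypothesis on the second map.

**Theorem 1.** *Let $y:R\to\mathbb R^s$ be nondegenerate and let $y':R\to\mathbb R^s$ be arbitrary. If $\langle g,y\rangle$ and $\langle g,y'\rangle$ have the same Euler curve for every $g\in\mathbb R^s$, then $y'=y\circ\pi$ for an automorphism $\pi$ of the grid graph.*

*Proof.* Fix a vertex $v$ and a neighbor $w$. Some $\langle g,y\rangle$ has an odd tie at $v,w$. This follows from Lemma 3(a) if $|R|\ge3$, and is obvious if $|R|=2$.

Move $g$ slightly along $\pm(y(v)-y(w))$ and apply (1). We obtain a nonempty open set of $g$ for which $\langle g,y\rangle$ is injective and has nonzero index at $v$. For these $g$ the Euler curve jumps at $\langle g,y(v)\rangle$, so this number equals $\langle g,y'(v')\rangle$ for some $v'$.

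Finitely many proper subspaces cannot cover an open set, so $y(v)=y'(v')$ for some $v'$. This holds for every $v$, and $y$ is injective. Hence $y'=y\circ\pi$ for a permutation $\pi$ of $R$. In particular, $y'$ is nondegenerate.

For injective $u=\langle g,y\rangle$, comparing jumps now gives $\operatorname{ind}_{u\circ\pi}(v)=\operatorname{ind}_u(\pi v)$. By (1), the function $\langle g,y'\rangle$ has an odd tie at $v,w$ exactly when $\langle g,y\rangle$ has one at $\pi v,\pi w$. Applying Lemma 3(a) to $y'$ and to $y$, we see that $v,w$ are adjacent exactly when $\pi v,\pi w$ are. ∎

**Theorem 2.** *Suppose $n|B|\ge s=\min(d+1,2m)$. Let $f$ be a nondegenerate image and let $f'$ be any image. The following are equivalent:*

*(i) $\operatorname{CPT}(f)=\operatorname{CPT}(f')$;*

*(ii) $\operatorname{CECT}(f)=\operatorname{CECT}(f')$;*

*(iii) $f*g$ and $f'*g$ have the same Euler curve for every $s$-sparse filter $g$;*

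*(iv) $f'=f^\gamma$ for some $\gamma\in\Gamma$.*

*Proof.* Clearly (i)⇒(ii)⇒(iii), and (iv)⇒(i) is (3). Assume (iii).

For each $J\subseteq\mathcal A$ with $|J|=s$, Theorem 1 gives an automorphism $\pi_J$ with $f'_\alpha=f_\alpha\circ\pi_J$ for all $\alpha\in J$. Each $f_\alpha$ is injective, so $\pi_J=\pi_{J'}$ whenever $J$ meets $J'$. As $s\ge2$, any two such sets meet a common third one. So all the $\pi_J$ equal a single $\pi$, and $\iota_{f'}=\iota_f\circ\pi$.

Let $i\notin I$, so that $k_ie_i\in B$. Whenever $v$ and $v+e_i$ lie in $R$, we have $f'_{(k_ie_i,1)}(v)=f'_{(0,1)}(v+e_i)$, since both sides are the same entry of $f'$. In terms of $f$, this says
$$f\big(k\odot(\pi(v)+e_i)\big)_1=f\big(k\odot\pi(v+e_i)\big)_1 .$$
The entries of $f$ are distinct, so $\pi(v+e_i)=\pi(v)+e_i$.

Applying this along a full line of $r_i$ vertices shows that $\pi$ preserves the $i$th coordinate. It also shows that the other coordinates of $\pi(v)$ do not depend on $v_i$. This holds for every $i\notin I$, so $\pi\in\Gamma$ and $f'=f^\pi$. ∎

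**Corollary 1.** *For any $d$, $m$ and $n$, the CPT is injective on some open dense set of images if and only if $k_i<b_i$ for all $i$. The same holds for the CECT. When this condition holds, the Euler curves for $s$-sparse filters distinguish a generic image from every other image.*

*Proof.* If the windows overlap, then $n|B|\ge2^d\ge d+1\ge s$ and $\Gamma$ is trivial. Apply Lemma 1 and Theorem 2.

Otherwise $\Gamma$ contains a reflection $\gamma$, and $f\mapsto f^\gamma$ is a linear involution other than the identity. Any open dense set $U$ therefore contains an $f$ with $f^\gamma\in U$ and $f^\gamma\ne f$. Now use (3). ∎

**Remark 1.** The argument of Solomon and Bendich takes $k_i\le b_i$ and $n\kappa\ge2^{m+1}-1$. This implies $n|B|\ge2m\ge s$, so Theorem 2 covers all of their cases with $m\ge1$.

Read as injectivity on an open dense set of images, their statement must be taken modulo $\Gamma$. For example, take $d=m=n=1$ and $k_1=b_1=3$. Exchanging the two halves of a six-pixel image leaves its transform unchanged. Theorem 2 shows that such symmetries are generically the only ambiguity.

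### 4.4 Inverse Theory for Total Persistence

In this subsection we assume that **$m=d$, the windows overlap, and all $r_i\ge3$**. Thus $s=d+1$.

Let $\mathcal C$ be the space of images for which every $f_\alpha$ is constant. These are the images with period $k_i$ in each direction $i$, so $\dim\mathcal C=n\kappa$. Adding an element of $\mathcal C$ shifts each convolution by a constant, which total persistence cannot detect.

Let $V$ be the space of functions $R\to\mathbb R$ modulo constants, and write $\bar u\in V$ for the class of $u$. The coefficient vectors $\varepsilon_u$ of (2) sum to zero, so we regard them as linear functionals on $V$. They form a finite set $\mathcal E\subset V^*$.

For a nondegenerate image $f$, a set $J\subseteq\mathcal A$ and $\varepsilon\in\mathcal E$, define the open cone
$$O^J_\varepsilon=\{g\in\mathbb R^J: f*g\text{ is injective and }\varepsilon_{f*g}=\varepsilon\}.$$
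On this cone, $\operatorname{TP}(f*g)=\sum_{\alpha\in J}g_\alpha\,\varepsilon(\bar f_\alpha)$.

**Lemma 4.** *If $f$ is nondegenerate and $|J|\ge d+1$, then the $\varepsilon\in\mathcal E$ with $O^J_\varepsilon\ne\emptyset$ span $V^*$.*

*Proof.* We may assume $|J|=d+1$. Let $vw$ be an edge. As $r_i\ge3$, the grid line through it contains a third vertex $z$, and no cube contains $v,w,z$. By Lemma 3(b), some $u=f*g$ with $g\in\mathbb R^J$ has an odd tie at $v,w$ above the level of $z$.

Perturb $g$ within $\mathbb R^J$ to obtain $u^\pm$. The vectors $\varepsilon_{u^+}$ and $\varepsilon_{u^-}$ agree off $\{v,w\}$ and both sum to zero. So they differ by $t(\delta_v-\delta_w)$ for some integer $t$, where $\delta_v$ is evaluation at $v$. Since $v$ is not the lowest vertex, (1) shows that $t$ is odd.

The span thus contains $\delta_v-\delta_w$ for every edge. These differences span $V^*$ because the grid graph is connected. ∎

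Let $\mathcal L\subseteq V^{\mathcal A}$ be the space of tuples $(\bar f_\alpha)_\alpha$ that come from images. Overlap makes this space rigid.

**Lemma 5.** *If a linear map $\Psi:V\to V$, applied in each component, sends $\mathcal L$ into itself, then $\Psi$ is a scalar.*

*Proof.* Take $\lambda\in(1,\infty)^d$ and put $\mu_i=\lambda_i^{k_i}>1$. Apply the hypothesis to $E_{\theta,\lambda}$ with $\theta_1=1$. We obtain an image $F$ with
$$\bar F_{(0,1)}=\Psi\bar\xi_\lambda,\qquad \bar F_{(k_ie_i,1)}=\mu_i\Psi\bar\xi_\lambda\quad(1\le i\le d).$$
Put $h=F_{(0,1)}$. Whenever $v,v+e_i\in R$, we have $F_{(k_ie_i,1)}(v)=h(v+e_i)$. So $h(v+e_i)-\mu_ih(v)$ is a constant, which we write as $(1-\mu_i)t_i$.

Following the two paths around a square in directions $i\ne j$ gives $(1-\mu_i)(1-\mu_j)(t_i-t_j)=0$. Hence all the $t_i$ equal one number $t$, and $h(v+e_i)-t=\mu_i(h(v)-t)$. So $h-t$ is a multiple of $\xi_\lambda$.

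Therefore the nonzero vector $\bar\xi_\lambda$ is an eigenvector of $\Psi$. Its eigenvalue is continuous in $\lambda$ and takes finitely many values, so it is constant. The $\xi_\lambda$ span $\mathbb R^R$, because distinct monomials are linearly independent on $(1,\infty)^d$. Thus $\Psi$ is a scalar. ∎

Let $\mathcal M$ be the set of linear maps $\Psi:V\to V$ for which there is a basis of $V^*$, contained in $\mathcal E$, whose members $\varepsilon$ all satisfy $\varepsilon\circ\Psi\in\mathcal E$. This set is finite and does not depend on any image.

**Definition 5.** A nondegenerate image $f$ is *admissible* if the following hold for every $\alpha\in\mathcal A$.

1. The vector $\bar f_\alpha$ is not in the range of any singular $\Psi\in\mathcal M$.
2. $\Psi^{-1}\bar f_\alpha\ne\Psi'^{-1}\bar f_\alpha$ for all distinct invertible $\Psi,\Psi'\in\mathcal M$.
3. $(\Psi^{-1}\bar f_\beta)_{\beta\in\mathcal A}\notin\mathcal L$ for every invertible non-scalar $\Psi\in\mathcal M$.
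4. $(\varepsilon+\varepsilon')(\bar f_\alpha)\ne0$ whenever $\varepsilon,\varepsilon'\in\mathcal E$ and $\varepsilon+\varepsilon'\ne0$.

Each condition excludes finitely many proper linear subspaces. For condition 3 this is Lemma 5. For the others it holds because $f\mapsto\bar f_\alpha$ maps onto $V$. So a generic image is admissible.

**Definition 6.** An image $f'$ *matches $f$ at $\varepsilon\in\mathcal E$ over $J$* if there is $\varepsilon'\in\mathcal E$ with $\varepsilon(\bar f_\alpha)=\varepsilon'(\bar f'_\alpha)$ for all $\alpha\in J$.

For every $g$, we have $\operatorname{TP}(f'*g)=\sum_\alpha g_\alpha\varepsilon'(\bar f'_\alpha)$ for some $\varepsilon'\in\mathcal E$. This gives the following observation.

> $(\dagger)$ If $f'$ does not match $f$ at $\varepsilon$ over $J$, then the filters $g\in O^J_\varepsilon$ with $\operatorname{TP}(f*g)=\operatorname{TP}(f'*g)$ lie in a union of at most $|\mathcal E|$ linear hyperplanes of $\mathbb R^J$.

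**Lemma 6.** *Let $f$ be admissible. Suppose that for each $J$ with $|J|=d+1$, the image $f'$ matches $f$ over $J$ at every member of some basis of $V^*$ contained in $\mathcal E$. Then $f'\in tf+\mathcal C$ for some $t\neq0$.*

*Proof.* Fix $J$, with basis $(\varepsilon_j)$ and partners $(\varepsilon'_j)$. Define $\Psi_J\in\mathcal M$ by $\varepsilon_j\circ\Psi_J=\varepsilon'_j$. Then $\bar f_\alpha=\Psi_J\bar f'_\alpha$ for all $\alpha\in J$.

By condition 1, $\Psi_J$ is invertible. By condition 2, $\Psi_J=\Psi_{J'}$ whenever $J$ meets $J'$, so all the $\Psi_J$ equal a single $\Psi$. The tuple $(\Psi^{-1}\bar f_\alpha)_\alpha=(\bar f'_\alpha)_\alpha$ lies in $\mathcal L$. By condition 3, $\Psi^{-1}$ is a scalar $t$, and so $f'-tf\in\mathcal C$. ∎

**Theorem 3.** *Assume that $m=d$, the windows overlap, and all $r_i\ge3$. Let $f$ be admissible, and let $f'$ be any image.*

*(a) If $\operatorname{TP}(f*g)=\operatorname{TP}(f'*g)$ for every $(d+1)$-sparse filter $g$, then $f'\in\pm f+\mathcal C$.*

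*(b) This equality holds for every filter $g$ if and only if $f'\in f+\mathcal C$.*

*Proof.* (a) Let $|J|=d+1$. By $(\dagger)$, $f'$ matches $f$ over $J$ at every $\varepsilon$ with $O^J_\varepsilon\neq\emptyset$. Lemmas 4 and 6 then give $f'\in tf+\mathcal C$.

The maximum of $\operatorname{TP}(f*g)$ over unit $(d+1)$-sparse filters is positive, by Lemma 4 and condition 4 with $\varepsilon'=\varepsilon$. This set of filters is invariant under negation, so the corresponding maximum for $f'$ is $|t|$ times as large. Hence $|t|=1$.

(b) The "if" direction is clear. For the converse, we first show that the open cone
$$O_*=\{g:\operatorname{TP}(f*g)>\operatorname{TP}(-f*g)\}$$
is nonempty.

Consider the $2^d$ vertices of $\{0,1\}^d$, together with $2e_1$. Since $D\ge2^d$, their images under $\iota_f$ are affinely independent. So some injective $u=f*g$ satisfies
$$u(2e_1)<u(0)<u(x)\quad\text{for all }x\in\{0,1\}^d\setminus\{0\}.$$
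Then $\operatorname{ind}_u(0)=1$ and $\operatorname{ind}_{-u}(0)=(1-1)^d=0$. The vertex $0$ is lowest for neither $u$ nor $-u$, so $\varepsilon_u(0)+\varepsilon_{-u}(0)$ is odd.

For $g'$ near $g$,
$$\operatorname{TP}(f*g')-\operatorname{TP}(-f*g')=\sum_\alpha g'_\alpha\,(\varepsilon_u+\varepsilon_{-u})(\bar f_\alpha).$$
By condition 4, this is a nonzero linear form in $g'$. Wherever it is nonzero, $g'$ or $-g'$ lies in $O_*$.

It remains to prove the following statement, which together with (a) gives (b).

> $(\ddagger)$ If $f'\in tf+\mathcal C$ has the same total persistence as $f$ for one filter in $O_*$ and one filter in $-O_*$, then $t=1$.

If $t\ge0$, the first filter $g$ gives $t\operatorname{TP}(f*g)=\operatorname{TP}(f*g)>0$, so $t=1$. If $t<0$, both filters satisfy $|t|\operatorname{TP}(-f*g)=\operatorname{TP}(f*g)$. The first then forces $|t|>1$ and the second forces $|t|<1$, a contradiction. ∎

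Say that a set of filters *identifies* $f$ if every image with the same total persistences for those filters lies in $f+\mathcal C$.

**Corollary 2.** *Assume the hypotheses of Theorem 3.*

*(a) Let $g_1,g_2,\dots$ be independent uniformly random unit filters. Almost surely, some finite initial segment of this sequence identifies $f$.*

*(b) Suppose also that the entries of $f$ are linearly independent over $\mathbb Q$, as holds for almost every image. Then some set of at most $2n|P|$ filters identifies $f$.*

*Proof.* By Lemma 4, choose a basis $\varepsilon_1,\dots,\varepsilon_{|R|-1}$ of $V^*$ for which all the cones $O_j=O^{\mathcal A}_{\varepsilon_j}$ are nonempty. By Lemma 6, an image outside $\mathbb Rf+\mathcal C$ fails to match $f$ over $\mathcal A$ at some $\varepsilon_j$.

(a) Almost surely, any $D$ of the filters are linearly independent, and each of the cones $O_j$ and $\pm O_*$ receives infinitely many of them. Stop once each cone has received more than $(D-1)|\mathcal E|$. The filters in $O_j$ cannot then be covered by $|\mathcal E|$ hyperplanes. Now apply $(\dagger)$ and $(\ddagger)$.

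(b) Consider the linear functionals $F\mapsto\varepsilon_j(\overline{F*g})$ on images, where $j$ varies and $g\in O_j$ is rational. Their common kernel is $\mathcal C$. Choose $n|P|-n\kappa$ of them that are independent, and take the corresponding filters.

Fix a rational basis of the space of images modulo $\mathcal C$. The total persistences of $f$ for the chosen filters form the vector $M[f]$, where $M$ is an invertible rational matrix. Those of any $f'$ form the vector $M'[f']$, where $M'$ belongs to a fixed finite set of rational square matrices.

Suppose $M[f]=M'[f']$. If $M'$ were singular, a rational left null vector of $M'$ would give a nontrivial rational relation among the entries of $f$. So $M'$ is invertible, and only finitely many classes $[f']$ remain.

In each $O_j$, choose one more filter that avoids the finitely many hyperplanes given by $(\dagger)$ for these classes. This eliminates every class outside $\mathbb R[f]$. Finally, add the two filters of $(\ddagger)$. The total is at most $n|P|-n\kappa+|R|+1\le2n|P|$. ∎

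### 4.5 How Many Filters Are Needed

The finite sets in Corollary 2 depend on the image. We now show that this is unavoidable, even if entire diagrams are kept. No overlap is assumed here.

**Theorem 4.** *Let $m=d$, and suppose each side of $P$ is more than twice as long as the corresponding side of $B$. Let $\mathcal G\subseteq\mathbb S^{D-1}$ be a closed set of filters whose $d$-dimensional Hausdorff measure is zero. Then there are a pixel $p^*$ and a nonempty open set $U$ of images with the following property. Whenever $f,f'\in U$ differ only at $p^*$,*
$$\operatorname{Diag}(f*g)=\operatorname{Diag}(f'*g)\quad\text{for all }g\in\mathcal G .$$
*In particular, the CPT restricted to $\mathcal G$ is not injective on any open dense set.*

*Proof.* *Step 1: exponentials that no filter annihilates simultaneously.* Put $M=d(n+d)$. Let $Z\subseteq\mathbb R^M$ be the set of tuples $(\omega_1,\dots,\omega_d)\in(\mathbb R^{n+d})^d$ such that
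$$\hat g(\omega_1)=\dots=\hat g(\omega_d)=0$$
for some $g\in\mathcal G$. We claim that $Z$ has Lebesgue measure zero.

If the nonzero polynomial $\hat g$ vanishes at $\omega_i$, then one of its partial derivatives, possibly of order zero, vanishes there and has nonzero derivative in some coordinate. For each $i$, fix such a partial derivative and such a coordinate. There are finitely many choices.

Apply the implicit function theorem to the resulting $d$ equations. The pairs $(g,\omega)$ with the given choices lie on countably many graphs of Lipschitz maps, each expressing the $d$ chosen coordinates in terms of $g$ and the other $M-d$ coordinates. Hence $Z$ is covered by countably many Lipschitz images of subsets of $\mathcal G\times\mathbb R^{M-d}$.

This product has $M$-dimensional Hausdorff measure zero. Indeed, the product of a set of diameter at most $r\le1$ with a unit cube is covered by $O(r^{d-M})$ sets of diameter $O(r)$, which contribute $O(r^d)$ in total. The claim follows.

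*Step 2: monotone convolutions.* Suppose first that $\lambda^{(j)}=(1,\dots,1)+e_j$. Then $\xi_{\lambda^{(j)}}(v)=2^{k_jv_j}$ increases by at least $1$ along each edge in direction $j$, and is constant along all other edges.

By continuity, the following holds whenever each $\lambda^{(j)}$ is close enough to this value. If $u=\sum_jA_j\xi_{\lambda^{(j)}}$ and $|A_i|=\max_j|A_j|>0$, then
$$\frac{u(v+e_i)-u(v)}{A_i}\ge\frac12\quad\text{whenever }v,v+e_i\in R. \tag{6}$$

By Step 1, we can choose such parameters $\omega_j=(\theta^{(j)},\lambda^{(j)})$ with $(\omega_1,\dots,\omega_d)\notin Z$. Put $f^0=\sum_jE_{\omega_j}$. By (4), $f^0*g$ has the form above with $A_j=\hat g(\omega_j)$. Since $\mathcal G$ is compact, $\max_j|\hat g(\omega_j)|$ has a positive lower bound on $\mathcal G$.

So (6) gives an open ball $U$ about $f^0$ with the following property. For each $g\in\mathcal G$ there is a direction $i$ in which the functions $f*g$, for $f\in U$, are either all increasing or all decreasing.

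*Step 3: an invisible pixel.* If $u$ increases in direction $i$, then each $K_t$ is closed under lowering the $i$th coordinate toward $0$. It therefore deformation retracts to its intersection with the face $\{v_i=0\}$. The inclusions of these intersections give an isomorphism of persistence modules, so $\operatorname{Diag}(u)$ depends only on the values of $u$ on that face. If $u$ decreases, the same holds with the opposite face.

By the size assumption, the pixel $p^*=(b_1,\dots,b_d)$ lies in no window indexed by a boundary vertex of $R$. Changing its value while staying in $U$ therefore changes no diagram. ∎

**Corollary 3.** *Let $m=d$, and let $P$ be as in Theorem 4.*

*(a) The equivalence of (i) and (iv) in Theorem 2 holds for generic $f$ if and only if $n|B|\ge d+1$.*

*(b) If the windows overlap, the least Hausdorff dimension of a closed set of unit filters on which the CPT, or the CECT, is generically injective is exactly $d$. The $(d+1)$-sparse filters form such a set, and the $d$-sparse filters do not.*

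*Proof.* For $j\le D$, the unit $j$-sparse filters form a finite union of spheres of dimension $j-1$. Part (b) now follows from Corollary 1 and Theorem 4.

For (a), sufficiency is Theorem 2. If $n|B|\le d$, then Theorem 4 applies to the whole sphere of filters. It gives an open set of images whose fibers are infinite, whereas $\Gamma$ is finite. ∎

## 5 Conclusion

Generic invertibility of convolutional persistence is governed by the overlap of the windows, and small strides are no obstacle. With overlap, $d+1$ nonzero filter entries suffice, and total persistence generically loses only an additive term. Several problems remain open.

- We proved that the threshold $\min(d+1,2m)$ is optimal only for the full complex $m=d$. It may be smaller for intermediate skeleta.
- Like the theorem they improve, our results concern the lower-star construction without padding. The experiments of Solomon and Bendich use size-preserving convolutions and treat pixels as top-dimensional cells. That setting needs a separate analysis, and we have not treated their simplicial transform.
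- Corollary 2(a) gives no useful bound on the number of random filters. Such a bound would need a model for the image, since Theorem 4 rules out a uniform one.
- Images with few grey levels are degenerate. It would be interesting to know how large a window is needed for total persistence to determine most of them.
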